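\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Price of Exploration in Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online linear regression with loss-only feedback is a basic model for comparing exploration in action space with exploration in parameter space. We determine the minimax regret of both, up to universal constants, for every dimension $d$ and number of rounds $T$. The adversary may adapt to the past, and the learner may play outside the comparator set but pays for what it plays. The rate is $\min\{T^{2/3},\sqrt{dT\log(e+T/d^3)}\}$ in action space and $\min\{T,\,d^{1/3}T^{2/3},\,d\sqrt{T\log(e+T/d^4)}\}$ in parameter space. Simple polynomial-time algorithms attain both. As a consequence, at every sufficiently small target accuracy, exploration in parameter space needs $\Theta(d)$ times as many samples.
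\end{abstract}

\section{Introduction}

After Mania, Guy and Recht \cite{mania} reported that random search over policy parameters can compete with policy gradients, Vemula, Sun and Bagnell \cite{vsb,vsb2} argued that the outcome should depend on the number of parameters. Their main theorem concerns online linear regression. It gives regret $O(\sqrt d\,T^{3/4})$ for a learner that perturbs its $d$ weights, and $O(T^{3/4})$ for one that perturbs its scalar prediction. In samples, these guarantees differ by a factor of $d^2$.

Both statements are upper bounds for particular algorithms, and better guarantees are available. In action space, Saha et al.\ \cite{pseudo} obtained $\tilde O(\min\{T^{3/4},\sqrt{dT}\})$ for convex Lipschitz losses. In parameter space, the method of Saha and Tewari \cite{smooth} gives $\tilde O(d^{2/3}T^{2/3})$ on a ball, and Suggala et al.\ \cite{bns} obtained $\tilde O(d^{5/2}\sqrt T)$ for bandit regression. The best long-run rate we know of is $\tilde O(d^{3/2}\sqrt T)$, which Bakhtiari et al.\ \cite{bjlr} recently proved for all bounded convex losses. The lower bounds of \cite{pseudo,rh} use losses other than the square loss, so they leave the comparison in \cite{vsb} open.

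Here we lower both upper bounds and prove matching lower bounds, including the logarithms. The ratio of the two sample complexities turns out to be of order $d$.

\section{The Structure of the Square Loss}

An observed square loss gives the size of the residual and hides its sign. \textit{What does it cost to recover the sign?} Perturbing a prediction by $\pm\delta$ adds exactly $\delta^2$ to the expected loss, and yields an unbiased estimate of the residual with variance $O(\delta^{-2})$. Conversely, under smooth symmetric label noise, a prediction that misses the mean label by $a$ costs $a^2$ and carries Fisher information $O(a^2)$. Thus one unit of regret buys about one unit of information.

A learner that does not see the feature must also find the direction to which this information applies, which suggests a further factor of $d$. Two obstacles stand between this intuition and a proof. To attain the factor $d$, the learner must adapt to a $d\times d$ feature covariance that it never observes. To show that the factor is necessary, we must rule out every way of exploring, including rare and very large perturbations.

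\section{Results}

We describe the two algorithms for short and long runs in each model, and then the lower bounds. Table~\ref{tab:rates} lists the rates. The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower} in the appendix. We do not revisit the full information case of \cite{vsb}, which is well understood \cite{vovk}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Exploration & Vemula et al.\ \cite{vsb} & Other upper bounds & This paper\\
\hline
Action & $O(T^{3/4})$ & $\tilde O(\sqrt{dT})$ \cite{pseudo} &
$\Theta\big(\min\{T^{2/3},\sqrt{dT\log(e+T/d^3)}\}\big)$\\
\hline
Parameter & $O(\sqrt d\,T^{3/4})$ & $\tilde O((dT)^{2/3})$ \cite{smooth}, $\tilde O(d^{3/2}\sqrt T)$ \cite{bjlr} &
$\Theta\big(\min\{T,d^{1/3}T^{2/3},d\sqrt{T\log(e+T/d^4)}\}\big)$\\
\hline
\end{tabular}
\caption{Regret with bounded features, labels and comparators. The methods of \cite{pseudo,smooth,bjlr} cover more general losses and play inside the comparator set.}
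\label{tab:rates}
\end{table}

\subsection{Action Space}

Alg.~\ref{alg:action} feeds the sign perturbation of \cite{vsb} into an online Newton step \cite{ons}. Two choices of its regularizer give the two terms of the rate. This upper bound is elementary, and the use of smoothness to reach the exponent $2/3$ goes back to \cite{smooth}. It improves on \cite{pseudo} by a polynomial factor when $d$ is polynomially larger than $T^{1/3}$.

\subsection{Parameter Space}

For $d\le T\le d^4$, a retuned version of bandit gradient descent \cite{fkm} suffices (Alg.~\ref{alg:first}). For longer runs, Alg.~\ref{alg:second} takes Newton steps with a one-point Hessian estimate, as do \cite{lg,bns,bjlr}. The difficulty is that this estimate is very noisy in high dimension.

Our remedy is to \emph{probe rarely and far}. The cost of exploration and the leading term of the gradient noise depend only on the average covariance of the perturbation. The Hessian signal, however, is quadratic in the perturbation. Spending the same budget on a fraction $p$ of the rounds therefore multiplies the part of the Hessian variance due to the residuals by $p$. We take $p=T^{-1/4}$. We control the remaining noise through the trace of the inverse matrix, a potential familiar from spectral sparsification \cite{bss}, and so lose no logarithm to matrix concentration.

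The resulting rate is a factor $\sqrt d$ below that of \cite{bjlr}, up to logarithms. No theorem for general convex losses could give it, since those force regret $\Omega(d^{4/3}\sqrt T)$ on long runs, even with unconstrained plays \cite{rh}.

\subsection{Lower Bounds}

The lower bounds use the van Trees inequality \cite{gl}. Bounding Fisher information by regret is an idea from dynamic pricing and adaptive control \cite{kz,zs}, and a related tradeoff underlies Shamir's $\Omega(d\sqrt T)$ bound for quadratics with Gaussian noise \cite{shamir}. Features of geometrically increasing size, used for linear bandits in \cite{lwz}, produce the logarithms. These arguments yield fixed sequences of examples. They settle action space for all $T$, and parameter space for $T\ge d^4$.

For $T<d^4$ we build an adaptive adversary. Whenever the learner's next play has large spread in some direction, the adversary penalizes it with an example that reveals nothing. Otherwise it presents a weak signal inside an isotropic feature. Occasional disclosures keep the posterior covariance small, in the spirit of the pinning argument of \cite{montanari}.

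\section{Conclusion}

Vemula et al.\ \cite{vsb} showed that $O(\epsilon^{-4})$ samples in action space, or $O(d^2\epsilon^{-4})$ in parameter space, suffice for average regret $\epsilon$. For all $d$ and all $\epsilon$ below a universal constant, the optimal numbers are
\begin{equation}\label{eq:samples}
N_{\rm act}=\Theta\Big(\frac{d}{\epsilon^2}\log\Big(1+\frac1{d\epsilon}\Big)\Big),
\qquad N_{\rm par}=\Theta(d\,N_{\rm act}).
\end{equation}
When $d\ge1/\epsilon$ these are $\Theta(\epsilon^{-3})$ and $\Theta(d\epsilon^{-3})$.

Two features of the model matter in parameter space. First, our perturbations can leave the comparator set by much more than the small steps envisaged in \cite{vsb}. With perturbations of length at most one, we prove only $O(d\sqrt T+d^{1/3}T^{2/3})$, which still improves on \cite{vsb} throughout its nontrivial range $T\gg d^2$. Second, the lower bound for $T<d^4$ uses adaptivity, and we do not claim it for fixed sequences.

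\appendix

\subsection{Algorithms and Regret Analysis}

Let $\W$ be a nonempty closed convex subset of the Euclidean unit ball of $\R^d$. In round $t=1,\dots,T$ an adversary picks $x_t\in\R^d$ and $y_t\in\R$ with $\|x_t\|\le1$ and $|y_t|\le1$. It may randomize and may use the learner's earlier plays, but it does not see the learner's random bits. Put $\ell_t(w)=(w^\top x_t-y_t)^2$. There are two kinds of feedback:
\begin{enumerate}
\item In \emph{action space}, the learner sees $x_t$, plays $\hat y_t\in\R$, and observes $L_t=(\hat y_t-y_t)^2$.
\item In \emph{parameter space}, the learner plays $v_t\in\R^d$ and observes only $L_t=\ell_t(v_t)$.
\end{enumerate}
We measure the (pseudo-)regret
\[
\Reg=\max_{w\in\W}\ \E\sum_{t=1}^T\big(L_t-\ell_t(w)\big).
\]
The theorem of \cite{vsb} charges $\ell_t(w_t)$ for the unperturbed iterate $w_t\in\W$. Our algorithms satisfy $\E L_t\ge\E\ell_t(w_t)$, so our upper bounds cover that quantity too. If weights, features and labels are instead bounded by $\mathcal W,\mathcal X,\mathcal Y$, rescaling multiplies the upper bounds by $\max\{\mathcal{WX},\mathcal Y\}^2$.

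All three algorithms start from any $w_1\in\W$ and $A_0=\lambda I$. They form a vector $g_t$ and a matrix $A_t\succ0$, and set
\begin{equation}\label{eq:update}
w_{t+1}=\arg\min_{w\in\W}\|w-(w_t-A_t^{-1}g_t)\|_{A_t},\qquad \|u\|_A^2=u^\top Au.
\end{equation}
Let $\mathcal D$ be the law of a vector in $\R^d$ with independent coordinates equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$.

\begin{algorithm}[h]
\caption{Newton Search in Action Space}\label{alg:action}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} regularizer $\lambda$, perturbation size $\delta$.
\FOR{$t=1$ to $T$}
\STATE Observe $x_t$ and draw a uniform sign $\sigma_t$.
\STATE Play $\hat y_t=w_t^\top x_t+\delta\sigma_t$ and observe $L_t$.
\STATE Set $g_t=\frac{L_t\sigma_t}{2\delta}x_t$ and $A_t=A_{t-1}+x_tx_t^\top$. Apply Eq.~\ref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
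\caption{Gradient Search in Parameter Space (after \cite{fkm})}\label{alg:first}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} regularizer $\lambda$, perturbation size $\delta$.
\FOR{$t=1$ to $T$}
\STATE Draw $z_t\sim\mathcal D$, play $v_t=w_t+\delta z_t$ and observe $L_t$.
\STATE Set $g_t=\frac{L_t}{2\delta}z_t$ and $A_t=\lambda I$. Apply Eq.~\ref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Newton Search in Parameter Space with Rare Probes}\label{alg:second}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} regularizer $\lambda$, exploration budget $\gamma$, probe probability $p$.
\FOR{$t=1$ to $T$}
\STATE Draw $\chi_t\sim\mathrm{Bernoulli}(p)$ and $z_t\sim\mathcal D$ independently.
\STATE Play $v_t=w_t+\chi_t\sqrt{\gamma/p}\,A_{t-1}^{-1/2}z_t$ and observe $L_t$.
\STATE Set $g_t=\frac{\chi_tL_t}{2\sqrt{p\gamma}}A_{t-1}^{1/2}z_t$ and $M_t=\frac{\chi_tL_t}{2\gamma}(z_tz_t^\top-I)$.
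\STATE Set $B_t=A_{t-1}^{1/2}(I+M_t)A_{t-1}^{1/2}$.
\STATE Set $A_t=B_t+s_tI$ with the least $s_t\ge0$ such that $\tr A_t^{-1}\le d/\lambda$. Apply Eq.~\ref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Below, $c$ and $C$ are positive universal constants that may change from line to line. Define
\[
F_d(n)=\min\Big\{n,\ n^{2/3},\ \sqrt{dn\log(e+n/d^3)}\Big\},\qquad
\eta=dT^{-1/4},\qquad \Lambda=\log(e+T/d^4).
\]
Then $dF_d(T/d)=\min\{T,\,d^{1/3}T^{2/3},\,d\sqrt{T\Lambda}\}$.

\begin{theorem}\label{thm:upper}
The following bounds hold against every adversary. Let $\Gamma=d\log(1+T/(d\lambda))$. With $\delta=(\Gamma/T)^{1/4}$ and a choice of $\lambda\in\{T^{2/3},\sqrt{dT}\}$ depending only on $d$ and $T$, Alg.~\ref{alg:action} satisfies
\begin{equation}\label{eq:ub1}
\Reg\le26\,F_d(T).
\end{equation}
If $T\ge d$, then Alg.~\ref{alg:first} with $\lambda=d^{1/3}T^{2/3}$ and $\delta=(d/T)^{1/6}$ satisfies
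\begin{equation}\label{eq:ub2}
\Reg\le38\,d^{1/3}T^{2/3}.
\end{equation}
If $\eta\Lambda\le1/512$, then Alg.~\ref{alg:second} with $\lambda=d\sqrt T$, $\gamma=\sqrt{T/\Lambda}$ and $p=T^{-1/4}$ is well defined and satisfies
\begin{equation}\label{eq:ub3}
\Reg\le312\,d\sqrt{T\Lambda}.
\end{equation}
Consequently, for all $d,T\ge1$, regret $C\,dF_d(T/d)$ is attainable in parameter space.
\end{theorem}

\begin{proof}
Let $\E_t$ condition on the past and on $(x_t,y_t)$. Put $r_t=w_t^\top x_t-y_t$, so $|r_t|\le2$. We begin with the standard Newton step calculation \cite{ons}. Suppose that
\begin{equation}\label{eq:conditions}
\E_tg_t=r_tx_t,\qquad A_t=A_{t-1}+H_t+s_tI\succ0,\qquad \E_tH_t\preceq x_tx_t^\top,\qquad s_t\ge0 .
\end{equation}
Fix $w\in\W$ and let $\Delta_t=w_t-w$, so $\|\Delta_t\|\le2$. Projection does not increase the distance to $w$. Hence
\[
\|\Delta_{t+1}\|_{A_t}^2\le\|\Delta_t\|_{A_{t-1}}^2+\Delta_t^\top H_t\Delta_t+4s_t-2g_t^\top\Delta_t+\|g_t\|_{A_t^{-1}}^2 .
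\]
Also $\ell_t(w_t)-\ell_t(w)=2r_tx_t^\top\Delta_t-(x_t^\top\Delta_t)^2$. Taking expectations and summing gives
\begin{equation}\label{eq:master}
\Reg\le4\lambda+\E\sum_{t=1}^T\Big(4s_t+\|g_t\|_{A_t^{-1}}^2+L_t-r_t^2\Big).
\end{equation}

\emph{Proof of Eq.~\ref{eq:ub1}.} Here $L_t=(r_t+\delta\sigma_t)^2$. So $\E_tL_t=r_t^2+\delta^2$, and Eq.~\ref{eq:conditions} holds with $H_t=x_tx_t^\top$ and $s_t=0$. Since $\Gamma\le T/\lambda\le T$, we have $\delta\le1$ and $L_t\le9$. Moreover,
\[
\sum_tx_t^\top A_t^{-1}x_t=\sum_t\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\log\det(A_T/\lambda)\le\Gamma .
\]
Eq.~\ref{eq:master} now gives
\[
\Reg\le4\lambda+\frac{81\Gamma}{4\delta^2}+T\delta^2\le4\lambda+22\sqrt{T\Gamma}.
\]
For $\lambda=T^{2/3}$ we have $\Gamma\le T^{1/3}$. For $\lambda=\sqrt{dT}$ we have $\Gamma\le d\log(e+T/d^3)$. The better choice proves Eq.~\ref{eq:ub1}.

\emph{Proof of Eq.~\ref{eq:ub2}.} A coordinate of $z\sim\mathcal D$ has zero odd moments and $2j$-th moment $3^{j-1}$. These agree with the standard Gaussian moments up to order four, and are smaller afterwards. Therefore, for $r\in\R$ and $b\in\R^d$,
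\begin{equation}\label{eq:moments}
\E[(r+b^\top z)^2z]=2rb,\quad
\E[(r+b^\top z)^2(zz^\top-I)]=2bb^\top,\quad
\E(b^\top z)^4=3\|b\|^4,\quad \E(b^\top z)^6\le15\|b\|^6 .
\end{equation}
In addition, $\|z\|^2\le3d$ always.

Take $b=\delta x_t$ with any $0<\delta\le1$. Then Eq.~\ref{eq:conditions} holds with $H_t=0$ and $s_t=0$. We have $\E_tL_t\le r_t^2+\delta^2$ and $\E_tL_t^2=r_t^4+6r_t^2\|b\|^2+3\|b\|^4\le43$. Thus
\begin{equation}\label{eq:firstorder}
\Reg\le4\lambda+\frac{33\,dT}{\lambda\delta^2}+T\delta^2,
\end{equation}
and the stated parameters give Eq.~\ref{eq:ub2}.

\emph{Proof of Eq.~\ref{eq:ub3}.} Put
\[
u_t=A_{t-1}^{-1/2}x_t,\qquad h_t=\|u_t\|^2,\qquad b_t=\sqrt{\gamma/p}\,u_t,
\]
so that $L_t=(r_t+\chi_tb_t^\top z_t)^2$. The parameters satisfy
\[
\frac{d^2}{p\lambda}=\eta,\qquad \frac{dpT}{\gamma^2}=\eta\Lambda,\qquad \frac1\gamma\le\eta\Lambda,\qquad \eta\le\eta\Lambda\le\frac1{512}.
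\]

We first check that the matrices stay positive definite. Assume $A_{t-1}\succ0$ and $\tr A_{t-1}^{-1}\le d/\lambda$, as is true for $t=1$. Then $h_t\le d/\lambda$ and $L_t\le8+6d\gamma h_t/p$. It follows that $L_t/(2\gamma)\le4/\gamma+3\eta\le1/2$, so
\begin{equation}\label{eq:pd}
M_t\succeq-\tfrac12I,\qquad A_t\succeq B_t\succeq\tfrac12A_{t-1}\succ0 .
\end{equation}
In particular $s_t$ exists and is at most $\lambda$, which continues the induction. For fixed $T$, all variables below are bounded.

By Eq.~\ref{eq:moments},
\[
\E_tg_t=r_tx_t,\qquad \E_tM_t=u_tu_t^\top,\qquad \E_tL_t=r_t^2+\gamma h_t.
\]
So Eq.~\ref{eq:conditions} holds with $H_t=B_t-A_{t-1}$, and in fact $\E_tH_t=x_tx_t^\top$.

Next we bound the second moments. We use $(r_t+b_t^\top z)^4\le8(16+(b_t^\top z)^4)$. With Eq.~\ref{eq:pd}, this gives
\begin{equation}\label{eq:gvar}
\E_t\|g_t\|_{A_t^{-1}}^2\le\frac{3d}{2\gamma}\cdot8\,(16+3\|b_t\|^4)=\frac{192d}{\gamma}+\frac{36d\gamma}{p^2}h_t^2 .
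\end{equation}
Also $(zz^\top-I)^2\preceq3d\,zz^\top+I$. For a unit vector $\omega$, H\"older's inequality gives $\E[(b^\top z)^4(\omega^\top z)^2]\le15\|b\|^4$. Hence
\[
\E_t\,\omega^\top M_t^2\omega\le\frac{2p}{\gamma^2}\Big(16(3d+1)+(45d+3)\|b_t\|^4\Big),
\]
and therefore
\begin{equation}\label{eq:Mvar}
\E_tM_t^2\preceq\nu_tI,\qquad \nu_t=128\,d\Big(\frac p{\gamma^2}+\frac{h_t^2}{p}\Big).
\end{equation}

We now control $\sum_th_t^2$ and $\sum_ts_t$ together. Eq.~\ref{eq:pd} implies $(I+M_t)^{-1}\preceq I-M_t+2M_t^2$. By Cauchy--Schwarz and $\|x_t\|\le1$, we have $u_t^\top A_{t-1}^{-1}u_t=\|A_{t-1}^{-1}x_t\|^2\ge h_t^2$. Thus
\[
\E_t\tr B_t^{-1}\le\tr A_{t-1}^{-1}-h_t^2+2\nu_t\,d/\lambda .
\]
If $s_t>0$, then $\tr A_t^{-1}=d/\lambda$, and so $\tr A_t^{-2}\ge d/\lambda^2$. Convexity of $s\mapsto\tr(B_t+sI)^{-1}$ then gives
\[
\tr B_t^{-1}\ge\tr A_t^{-1}+s_t\,d/\lambda^2,
\]
which also holds when $s_t=0$. Write $V_h=\frac\lambda d\E\sum_th_t^2$ and $V_s=\frac1\lambda\E\sum_ts_t$. Combining the last two displays and telescoping,
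\[
V_h+V_s\le1+2\,\E\sum_t\nu_t=1+256\,\eta(\Lambda+V_h)\le\frac32+\frac{V_h}2 .
\]
So $V_h\le3$ and $V_s\le3/2$. That is,
\begin{equation}\label{eq:sums}
\E\sum_th_t^2\le\frac{3d}\lambda,\qquad \E\sum_ts_t\le\frac{3\lambda}2,\qquad \E\sum_t\nu_t\le1 .
\end{equation}

It remains to bound the cost of exploration. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$,
\[
\E_t\log\det A_t-\log\det A_{t-1}\ge\E_t\tr(M_t-M_t^2)\ge h_t-d\nu_t .
\]
Eq.~\ref{eq:sums} gives $\E\tr A_T\le\frac52d\lambda+T$. Since $T/(d\lambda)=\eta^{-2}$, Jensen's inequality yields
\begin{equation}\label{eq:hsum}
\E\sum_th_t\le d+d\log(5/2+\eta^{-2})\le2d\Lambda .
\end{equation}
Inserting Eqs.~\ref{eq:gvar}, \ref{eq:sums} and \ref{eq:hsum} into Eq.~\ref{eq:master}, we obtain
\[
\Reg\le10\lambda+\frac{192\,dT}\gamma+108\,d\gamma+2d\gamma\Lambda\le312\,d\sqrt{T\Lambda}.
\]

For the final claim, a fixed play in $\W$ has regret at most $4T$, which covers $T\le d$. If $T\ge d$ and $\eta\Lambda\le1/512$, use the better of Eqs.~\ref{eq:ub2} and~\ref{eq:ub3}. In the remaining case $\eta\log(e+\eta^{-4})>1/512$, which forces $\eta\ge c$. Then $d^{1/3}T^{2/3}=\eta^{-2/3}d\sqrt T\le Cd\sqrt T$, so Eq.~\ref{eq:ub2} suffices.
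\end{proof}

\subsection{Analysis of the Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\W$ be the unit ball and let $d,T\ge1$. For every action space learner there is a fixed sequence of examples on which
\begin{equation}\label{eq:lb1}
\Reg\ge c\,F_d(T).
\end{equation}
For every parameter space learner there is an adversary against which
\begin{equation}\label{eq:lb2}
\Reg\ge c\,dF_d(T/d).
\end{equation}
If $T\ge d^4$, this adversary can also be taken to be a fixed sequence.
\end{theorem}

We need two lemmas. The first measures the information left when a sign is hidden. For real $k\ge4$, let $q_k(u)=c_k(1-u^2)_+^k$, normalized to be a probability density. Ratios $0/0$ are read as $0$.

\begin{lemma}\label{lem:fold}
We have $\int(q_k')^2/q_k\le Ck$. Let $\zeta\sim q_k$, let $\sigma$ be an independent uniform sign, and let $\tau>0$. For every $a\in\R$, the density $f_a$ of $\sigma a+\tau\zeta$ satisfies
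\[
J(a):=\int\frac{(\partial_af_a)^2}{f_a}\le\frac{Ck^2a^2}{\tau^4}.
\]
\end{lemma}

\begin{proof}
Write $q=q_k$. For $|u|\le k^{-1/2}$ we have $q(u)\ge q(0)/4$, so $c_k\le2\sqrt k$. On $(-1,1)$, differentiation and the bound $(1-u^2)^{k-4}\le e^{4-ku^2}$ give
\[
(q')^2/q\le4k^2u^2c_ke^{4-ku^2},\qquad (q'')^2/q\le(2k+4k^2u^2)^2c_ke^{4-ku^2}.
\]
Integrating, $\int(q')^2/q\le Ck$ and $\int(q'')^2/q\le Ck^2$.

By scaling and symmetry we may take $\tau=1$ and $a\ge0$. Then
\[
J(a)=\int\frac{(q'(z+a)-q'(z-a))^2}{2(q(z+a)+q(z-a))}\,dz .
\]
Cauchy--Schwarz gives $J(a)\le\int(q')^2/q\le Ck$, which suffices when $a\ge k^{-1/2}$.

Let $a<k^{-1/2}$. On $[z-a,z+a]$, either $q$ is monotone, or the interval contains $0$ and has an endpoint within $a$ of $0$. In both cases $q\le4(q(z+a)+q(z-a))$ on the interval. So
\[
(q'(z+a)-q'(z-a))^2\le\int_{z-a}^{z+a}q\ \int_{z-a}^{z+a}\frac{(q'')^2}q
\le8a\,(q(z+a)+q(z-a))\int_{z-a}^{z+a}\frac{(q'')^2}q .
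\]
Dividing and integrating over $z$ gives $J(a)\le8a^2\int(q'')^2/q\le Ck^2a^2$.
\end{proof}

From now on, $\xi$ denotes a variable with $2\xi\sim q_4$, $\sigma$ a uniform sign, and $\omega$ a uniform unit vector in $\R^d$. They are drawn afresh and independently in each round. The comparator is a random $\theta\in\R^m\subseteq\R^d$ whose coordinates are independent copies of $\xi/\sqrt m$. Thus $|\xi|\le1/2$ and $\|\theta\|\le1/2$.

In each construction we keep a \emph{record} $\cH_t$, which determines everything the learner has played and observed through round $t$. A round extends the record in two steps:
\begin{enumerate}
\item It appends variables whose conditional law, given $\theta$ and the record so far, does not depend on $\theta$. The learner's play is one of them. Indeed, the adversary never sees the learner's random bits, so the conditional law of the play depends only on the learner's past plays and observations.
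\item It may then append a real number $Z_t$. The conditional density $\phi_t(z\mid\theta)$ of $Z_t$ is either a translate of the density of $\xi$ or a mixture from Lemma~\ref{lem:fold}, and it is continuously differentiable in $(z,\theta)$.
\end{enumerate}
Let $S_t=\nabla_\theta\log\phi_t(Z_t\mid\theta)$, with $S_t=0$ if the second step is skipped. Let $\bar\theta_t$ and $P_t$ be the mean and covariance of $\theta$ given $\cH_t$. The second lemma is the van Trees inequality \cite{gl} for such records. We include its short proof.

\begin{lemma}\label{lem:vt}
For every $t\ge0$,
\[
\E\tr P_t\ge\frac{m^2}{Cm^2+\sum_{s=1}^t\E\|S_s\|^2}.
\]
\end{lemma}

\begin{proof}
We may assume that the denominator is finite. Let $\pi$ be the prior density and $S_0=\nabla\log\pi(\theta)$. Lemma~\ref{lem:fold} gives $\E\|S_0\|^2\le Cm^2$.

Absorb the conditional laws from the first step into the dominating measure. The joint density of $(\theta,\cH_t)$ is then $\pi\prod_s\phi_s$. As a function of $\theta$ it is continuously differentiable and compactly supported. Being nonnegative, it has zero gradient wherever it vanishes. Integration by parts in each coordinate of $\theta$ therefore gives
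\[
\E\Big[(\bar\theta_t-\theta)^\top\sum_{s=0}^tS_s\Big]=m .
\]
For $s\ge1$ we have $\E[S_s\mid\theta,\cH_{s-1}]=0$, because $\int\nabla_\theta\phi_s\,dz=0$. So $S_0,\dots,S_t$ are orthogonal in $L^2$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound $\rho=\E\sum_t(L_t-\ell_t(\theta))$ from below, and may assume it is finite. Averaging then gives a fixed $\theta$ with regret at least $\rho$. When the examples do not depend on the learner's plays, averaging also gives a fixed sequence.

\emph{Fixed sequences.} We use $K$ phases, with scale $\beta_j=2^{(j-K)/2}$ in phase $j=1,\dots,K$. The labels are $y_t=\theta^\top x_t+\xi$. Rounds left over at the end have $x_t=0$ and $y_t=0$, and contribute nonnegative regret. Let $\rho_j$ be the contribution of phase $j$ to $\rho$.

In action space, suppose $m\le d$ and $mK\le T$. Phase $j$ presents each of the scaled basis vectors $\beta_je_1,\dots,\beta_je_m$ for $\lfloor T/(mK)\rfloor$ rounds. Put $a=\hat y_t-\theta^\top x_t$. The round contributes $\E a^2$ to $\rho$. We record $\hat y_t$ and $Z_t=\sigma(a-\xi)$. Then $L_t=Z_t^2$, and $Z_t$ has the conditional law of $\sigma a+\xi$. Lemma~\ref{lem:fold} gives
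\[
\E\|S_t\|^2\le C\beta_j^2\,\E a^2 .
\]

In parameter space, let $m=d$ and $K\le T$. Phase $j$ has $\lfloor T/K\rfloor$ rounds with $x_t=\beta_j\sigma\omega$. Write
\[
a=\beta_j\,\omega^\top(v_t-\theta)=\beta_jU\|v_t-\theta\|,
\]
taking $U=\omega_1$ if $v_t=\theta$. Given $\theta$, $v_t$ and the past, $U$ has the law of $\omega_1$. So $\E U^2=1/d$ and $\E U^4\le3/d^2$. The round contributes $\E a^2=\beta_j^2\E\|v_t-\theta\|^2/d$. We record $v_t$, $U$ and $Z_t=\sigma a-\xi$, so that $L_t=Z_t^2$. The density of $Z_t$ is continuously differentiable even at $\theta=v_t$, since $\partial_af_a=0$ at $a=0$. Lemma~\ref{lem:fold} gives
\[
\E\|S_t\|^2\le C\beta_j^4\,\E U^4\ \E\|v_t-\theta\|^2\le\frac{C\beta_j^2}d\,\E a^2 .
\]

We can now treat both models at once. Let $\kappa=1$ in action space and $\kappa=d$ in parameter space. Let $t_j$ be the last round of phase $j$. The plays in that phase are determined by $\cH_{t_j}$, and the posterior mean minimizes squared error. Hence $\rho_j\ge\frac{T\beta_j^2}{2mK}\E\tr P_{t_j}$. By Lemma~\ref{lem:vt},
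\[
\rho_j\ge\frac{cTm}{KD_j},\qquad D_j=m^22^{K-j}+\frac1\kappa\sum_{i\le j}2^{i-j}\rho_i .
\]
We have $\sum_jD_j\le m^22^K+2\rho/\kappa$ and $\sum_j1/D_j\ge K^2/\sum_jD_j$. Therefore $\rho\,(m^22^K+2\rho/\kappa)\ge cTmK$, which implies
\begin{equation}\label{eq:phases}
\rho\ge c\min\Big\{\frac{TK}{m2^K},\ \sqrt{\kappa mTK}\Big\}.
\end{equation}

Suppose $u=T/(\kappa m^3)\ge1$, and take $K=1+\lfloor\log_4u\rfloor$. Then $K\le u$, so the phases fit into $T$ rounds. Also $2^K\le2\sqrt u$, so the first term in Eq.~\ref{eq:phases} is at least half the second. Thus
\[
\rho\ge c\sqrt{\kappa mT\log(e+u)}.
\]
With $\kappa=1$ and $m=\min\{d,\lfloor T^{1/3}\rfloor\}$, this proves Eq.~\ref{eq:lb1}. With $\kappa=m=d$, it proves Eq.~\ref{eq:lb2} for $T\ge d^4$. For $T<d^4$, taking $K=1$ in Eq.~\ref{eq:phases} gives the weaker parameter space bound
\begin{equation}\label{eq:weak}
\rho\ge cT/d .
\end{equation}

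\emph{The adaptive adversary.} It remains to prove Eq.~\ref{eq:lb2} for $T<d^4$. For now, let $m=d\ge11$ and
\begin{equation}\label{eq:eps}
1/d\le\epsilon\le\min\{1,(d/T)^{1/3}\}.
\end{equation}
In round $t$, write $\E'=\E[\,\cdot\mid\cH_{t-1}]$, $\bar\theta=\bar\theta_{t-1}$, $P=P_{t-1}$ and $v=v_t$. Given $\cH_{t-1}$, the play $v$ is independent of $\theta$. The adversary uses the first of the following rules that applies.
\begin{enumerate}
\item \emph{Disclosure.} If $P$ has an eigenvalue above $\epsilon$, let $x_t$ be a top unit eigenvector and $y_t=\theta^\top x_t+\xi$. Record $v$ and $Z_t=y_t$.
\item \emph{Penalty.} If some unit vector $x$ has $\E'(x^\top(v-\bar\theta))^2>2\epsilon$, let $x_t=x$ and $y_t=\bar\theta^\top x$. Record only $v$.\footnote{For a measurable choice, take the first such $x$ in a countable dense subset of the sphere that contains the coordinate vectors.}
\item \emph{Signal.} Otherwise let
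\[
x_t=\sqrt\epsilon\,\sigma\theta+\omega/2,\qquad y_t=\sqrt\epsilon\,\sigma\|\theta\|^2+\xi .
\]
The learner's residual is $\sigma a+v^\top\omega/2-\xi$, where $a=\sqrt\epsilon\,\theta^\top(v-\theta)$. If $\|v\|^2\le d$, record $v$, $\omega$ and $Z_t=\sigma a-\xi$. If $\|v\|^2>d$, record $v$, $\xi$ and $Z_t=\sigma a+v^\top\omega/2$.
\end{enumerate}
In every case $\|x_t\|\le1$, $|y_t|\le1$, and the record determines $L_t$. The tests are functions of $\cH_{t-1}$, defined recursively from the prior and the learner's algorithm. They do not use the realized play $v$, so this is a valid adversary.

We first bound the information. Penalty rounds have $S_t=0$. A disclosure round has $\E'\|S_t\|^2\le C$. In such a round, with all moments conditional on $\cH_{t-1}$,
\[
\tr P-\E'\tr P_t=\E'\|\bar\theta_t-\bar\theta\|^2
\ge\frac{\Cov(x_t^\top\bar\theta_t,\,y_t)^2}{\Var(y_t)}
=\frac{(x_t^\top Px_t)^2}{\Var(y_t)}\ge\epsilon^2 .
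\]
The second equality holds because $y_t$ belongs to $\cH_t$, and the last step uses $|y_t|\le1$. The left side is nonnegative in every round, and $\tr P_0\le1$. So the expected number of disclosure rounds is at most $\epsilon^{-2}\le d^2$.

Consider a signal round. If $\|v\|^2\le d$, Lemma~\ref{lem:fold} gives $J(a)\le Ca^2$. If $\|v\|^2>d$, then $v^\top\omega/\|v\|$ has density $q_{(d-3)/2}$, and the lemma gives $J(a)\le Cd^2a^2/\|v\|^4$. We also have
\[
\|\nabla_\theta a\|^2=\epsilon\|v-2\theta\|^2\le2\epsilon(1+\|v\|^2),\qquad
a^2\le2\epsilon\big((\theta^\top(v-\bar\theta))^2+1\big).
\]
In both cases, therefore,
\[
\E[\|S_t\|^2\mid\cH_{t-1},\theta,v]\le C\epsilon a^2\min\{1+\|v\|^2,\,d\}
\le C\epsilon^2\Big(d\,(\theta^\top(v-\bar\theta))^2+1+\|v\|^2\Big).
\]
The penalty rule did not apply, so $\E'(v-\bar\theta)(v-\bar\theta)^\top\preceq2\epsilon I$. This gives $\E'\|v\|^2\le4d\epsilon+1/2$. By conditional independence it also gives $\E'(\theta^\top(v-\bar\theta))^2\le\epsilon/2$. Since $d\epsilon\ge1$, we conclude that $\E'\|S_t\|^2\le Cd\epsilon^3$.

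Summing over all rounds and using Eq.~\ref{eq:eps},
\[
\sum_t\E\|S_t\|^2\le Cd^2+CTd\epsilon^3\le Cd^2 .
\]
By Lemma~\ref{lem:vt}, there is a universal $c_1\in(0,1/4]$, independent of $\epsilon$, such that
\begin{equation}\label{eq:uncertain}
\E\tr P_t\ge c_1\qquad\text{for all }0\le t\le T .
\end{equation}

We next bound the regret $\E'[L_t-\ell_t(\theta)]$ of a round. In a disclosure round it equals $\E'(x_t^\top(v-\theta))^2\ge x_t^\top Px_t>\epsilon$. In a penalty round it exceeds $2\epsilon-x_t^\top Px_t\ge\epsilon$. In a signal round it equals
\[
\E'a^2+\frac{\E'\|v\|^2-\E'\|\theta\|^2}{4d}\ge(\E'a)^2-\frac1{16d}.
\]
Here $\E'a=\sqrt\epsilon\,(\bar\theta^\top\E'[v-\bar\theta]-\tr P)$ and $(\bar\theta^\top\E'[v-\bar\theta])^2\le\epsilon/2$. The inequality $(\alpha-\beta)^2\ge\beta^2/2-\alpha^2$ then yields
\[
\E'[L_t-\ell_t(\theta)]\ge\frac\epsilon2\big((\tr P)^2-\epsilon\big)-\frac1{16d}.
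\]
The right side is below $\epsilon$, so this bound holds for all three kinds of round. Eq.~\ref{eq:uncertain} and Jensen's inequality give
\begin{equation}\label{eq:adaptive}
\frac\rho T\ge\frac\epsilon2(c_1^2-\epsilon)-\frac1{16d}.
\end{equation}

Finally, for arbitrary $d$ and $T<d^4$, set $\epsilon=\frac{c_1^2}2\min\{1,(d/T)^{1/3}\}$. If $\epsilon\ge1/(2c_1^2d)$, then $d\ge c_1^{-4}\ge11$ and Eq.~\ref{eq:eps} holds. Eq.~\ref{eq:adaptive} then gives $\rho\ge c_1^2\epsilon T/8$. If $\epsilon<1/(2c_1^2d)$, Eq.~\ref{eq:weak} already gives $\rho\ge c\epsilon T$. In either case $\rho\ge c\min\{T,d^{1/3}T^{2/3}\}$, which proves Eq.~\ref{eq:lb2}.
\end{proof}

Together, the two theorems show that the minimax average regret has order $F_d(n)/n$, with $n=T$ in action space and $n=T/d$ in parameter space. We have $F_d(n)/n=\min\{1,G(n/d^3)/d\}$, where $G(u)=\min\{u^{-1/3},\sqrt{\log(e+u)/u}\}$. The function $G$ is decreasing, and treating $s\ge1$ and $s<1$ separately shows that $G^{-1}(s)=\Theta(s^{-2}\log(1+1/s))$. Taking $s=\Theta(d\epsilon)$ gives Eq.~\ref{eq:samples}.

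\subsection{Notes on Implementation}

\subsubsection{Computation}
Apart from the projection, a round of Alg.~\ref{alg:action} costs $O(d^2)$ operations and a round of Alg.~\ref{alg:first} costs $O(d)$. Alg.~\ref{alg:second} changes its state only on probe rounds, of which there are $T^{3/4}$ in expectation. Each needs one eigendecomposition, one monotone scalar equation for $s_t$, and one projection.

\subsubsection{Size of the Perturbations}
Alg.~\ref{alg:action} moves the prediction by $\delta\le T^{-1/8}$. In Alg.~\ref{alg:second}, $\E\|v_t-w_t\|^2\le\gamma d/\lambda\le1$, while on a probe round the root mean square length is at most $T^{1/8}$. Alg.~\ref{alg:first} moves the weights by at most $\delta\sqrt{3d}$. To keep this length at most one, take $\delta^2=\min\{1/(3d),(d/T)^{1/3}\}$ and $\lambda=\sqrt{dT}/\delta$. Eq.~\ref{eq:firstorder} then gives regret $O(d\sqrt T+d^{1/3}T^{2/3})$.

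\end{document}
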